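# Maximum Discounted Causal Entropy Inverse Reinforcement Learning with Unequal Discount Factors and without Slater's Condition

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study infinite time horizon maximum causal entropy inverse reinforcement learning when entropy and reward features are discounted at different rates. Soft Bellman policies were known to solve this problem under Slater's condition, but the accompanying algorithms required equal discount factors. We remove both assumptions. Every feasible instance is solved by a soft Bellman policy on action sets found by linear programming. A deterministic algorithm returns a finite-memory policy that matches the feature expectations exactly and attains a fraction $1-\epsilon$ of the maximum entropy. It also returns reward parameters whose worst-case log-loss is within a factor $1+\epsilon$ of optimal. Its running time is polynomial in the input length and $1/\epsilon$, even when both effective horizons are exponentially long. The dependence on $1/\epsilon$ cannot be made polylogarithmic unless P = PSPACE: computing the maximum entropy to within one nat is PSPACE-hard, even with one feature, two actions, and Slater's condition.**

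## I. Introduction

Inverse reinforcement learning (IRL) seeks a reward and a policy that explain observed behavior in a Markov decision process (MDP). The maximum causal entropy approach of Ziebart et al. selects the least predictable policy that reproduces the expert's feature expectations [1]. Bloem and Bambos extended it to an infinite horizon by discounting entropy with a factor $\beta$ and features with a factor $\gamma$ [2]. Their main theorem ([2], Theorem 2) says that a soft Bellman policy solves this maximum discounted causal entropy (MDCE) IRL problem when Slater's condition holds.

That theorem has two limitations. First, Slater's condition fails whenever the feature expectations rule out an action at a reachable state. Second, for $\beta\ne\gamma$ the policy is non-stationary and is given by an infinite recursion. The algorithms of [2] therefore assume $\beta=\gamma$, which its authors identify as a weakness. The later work that we know of uses one discount factor or long-run averages [3], [4], or a finite horizon [5]. Several discount factors have been studied for planning with known linear rewards [6], [7]. For unconstrained planning, Bahmani et al. give a polynomial-time algorithm when the factors are inverse-polynomially separated [8]. These planning results do not cover an entropy objective. Truncating time does not settle the matter either, because the number of steps needed can be exponential in the bit length of $\beta$ and $\gamma$.

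In this paper, we remove both limitations. We prove the soft Bellman characterization for every feasible instance (Theorem 1). Our main result makes it effective for all $\beta$ and $\gamma$, through a fully polynomial approximation scheme that has no error in the feature constraints and also recovers reward parameters (Theorem 2). We then show that exact matching forces memory to grow with the input (Theorem 3), and that high-precision solution is PSPACE-hard (Theorem 4).

Several tools come from earlier work. Restricting to the largest feasible support is classical in entropy maximization [9], and bounding dual variables by an interior radius appears in [10]. Replacing calendar time by random stages follows Carr [11]. The key step in our algorithm is to optimize with one clock rate and execute with another, which preserves the features exactly. The hardness proof uses a theorem of Cai and Furst [12], tent-map folding as in [13], and the simulation of max-plus programs by MDPs as in [14].

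Section II fixes notation, and Section III states and reduces the problem. Section IV characterizes its solution. Section V gives the algorithm, Section VI gives the lower bounds, and Section VII concludes.

## II. Preliminary Definitions and Assumptions

### A. Markov Decision Processes

An MDP has a finite state set $\mathcal S$, nonempty action sets $\mathcal A(s)$ of size at most $m$ (with $m\ge2$), an initial distribution $P_0$, transition probabilities $P$, and features $f(s,a)\in\mathbf R^K$. Policies may use the history and private randomness. We write $\pi_t(\cdot)$ for the conditional law of $A_t$ given $(S_{0:t},A_{0:t-1})$. For $\beta,\gamma\in(0,1)$, let

$$H(\pi)=\mathbf E_\pi\sum_{t\ge0}-\beta^t\log\pi_t(A_t),\qquad F(\pi)=\mathbf E_\pi\sum_{t\ge0}\gamma^tf(S_t,A_t).$$

Then $0\le H(\pi)\le\bar H\triangleq(\log m)/(1-\beta)$. The discounted relative entropy is $D(\pi\|\pi')=\mathbf E_\pi\sum_t\beta^t\,\mathrm{KL}(\pi_t\|\pi'_t)$.

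### B. Occupancy Measures

For a vector $x$ indexed by state-action pairs, write

$$x(s)=\sum_ax(s,a),\quad P^\top x(s)=\sum_{s',a'}P(s|s',a')x(s',a'),\quad fx=\sum_{s,a}x(s,a)f(s,a).$$

For $x\ge0$, the *policy of $x$* is $x(s,a)/x(s)$, taken to be uniform where $x(s)=0$. The function

$$\Phi(x)=-\sum_{s,a}x(s,a)\log\frac{x(s,a)}{x(s)}$$

is continuous, nonnegative, concave, and positively homogeneous. It is therefore superadditive.

*Fact 1* ([15], Section 6.9): For an initial distribution $I$ and $c\in(0,1)$, the occupancy vectors $\sum_tc^t\mathbf{Prob}(S_t=s,A_t=a)$ of all policies form the polytope $\{x\ge0:x(s)=I(s)+cP^\top x(s)\ \forall s\}$. Each such $x$ is produced by the policy of $x$.

Let $\mathcal X$ be this polytope for $I=P_0$ and $c=\gamma$. If $x^\pi\in\mathcal X$ is the occupancy of $\pi$, then $F(\pi)=fx^\pi$. A stationary policy with $\beta$-discounted occupancy $y$ has entropy $\Phi(y)$.

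### C. Computation

In computational statements, all data, including the discount factors, are rationals written in binary with total length $L$.

*Fact 2:* Let $\varphi$ be continuous and concave on a nonempty rational polytope, with both described in $\ell$ bits. Suppose $|\varphi|\le2^{\mathrm{poly}(\ell)}$ and $\varphi$ can be evaluated at rational points to any number of bits in polynomial time. Then a rational point *of the polytope* with $\varphi\ge\max\varphi-\eta$ can be found in time $\mathrm{poly}(\ell,\log(1/\eta))$.

This is a standard consequence of the ellipsoid method ([16], Section 4.3). Linear programming finds the affine hull and a relative interior ball of radius $2^{-\mathrm{poly}(\ell)}$. One then applies weak optimization to the truncated hypograph of $\varphi$, and moves the result slightly toward the center to make it feasible.

## III. Maximum Discounted Causal Entropy Inverse Reinforcement Learning Problem

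Given expert feature expectations $b\in\mathbf R^K$, the MDCE IRL problem is

$$\underset{\pi}{\text{maximize}}\ \ H(\pi)\qquad\text{subject to}\ \ F(\pi)=b.\tag{1}$$

Its value is $H^\star$. We assume only that (1) is feasible, which a linear program can check. By *Slater's condition* we mean that some feasible policy always gives every action positive probability.

Let $\mathcal E$ be the set of pairs $(s,a)$ such that $x(s,a)>0$ for some $x\in\mathcal X$ with $fx=b$. Maximize each coordinate over these $x$ and average the maximizers. This gives, in polynomial time, a point $x^\circ\in\mathcal X$ with $fx^\circ=b$ and support $\mathcal E$.

The equations in Fact 1 show that $x^\circ(s)>0$ for every initial state and every successor of a pair in $\mathcal E$. Hence $\mathcal E$ defines an MDP, which we call the *reduced MDP*. Since $\gamma^t>0$, every feasible policy stays in it almost surely. Unless stated otherwise, notation through Section V refers to the reduced MDP. Define

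$$\chi=(1-\gamma)\min_{\mathcal E}x^\circ,\qquad\Theta=\mathrm{span}\{fx-b:x\in\mathcal X\},$$

$$\mathcal B=\{d:d(s)=\gamma P^\top d(s)\ \forall s,\ \ \|d\|_\infty\le1/(1-\gamma)\}.$$

Occupancies have total mass $1/(1-\gamma)$, so $0<\chi\le1$ and

$$\mathcal X-\mathcal X\subseteq\mathcal B,\qquad x^\circ+\chi\mathcal B\subseteq\mathcal X.\tag{2}$$

*Lemma 1:* There is $r>0$ such that $\max_{x\in\mathcal X}\theta^\top(fx-b)\ge r\|\theta\|_2$ for all $\theta\in\Theta$. For rational data, $\chi$ and $r$ can be taken to be at least $2^{-\mathrm{poly}(L)}$.

*Proof:* By (2), $x^\circ\pm\chi(x-x^\circ)\in\mathcal X$ for all $x\in\mathcal X$. The maximum is thus at least $\chi\max_x|\theta^\top(fx-b)|$. Choose vertices $x_i$ such that the vectors $fx_i-b$ form a basis of $\Theta$. The matrix of this basis has a positive least singular value, which gives $r$. For rational data, this matrix, its Gram determinant, and $x^\circ$ have polynomial bit length, which gives the bounds. ∎

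## IV. Soft Bellman Policies

As in [2], the soft Bellman policy with parameters $\theta$ is $\pi^\theta_t(a|s)=\exp(Q_t(s,a)-V_t(s))$, where

$$Q_t(s,a)=\Big(\frac\gamma\beta\Big)^t\theta^\top f(s,a)+\beta\sum_{s'}P(s'|s,a)V_{t+1}(s'),\quad V_t(s)=\log\!\!\sum_{a\in\mathcal A(s)}\!\!e^{Q_t(s,a)}.\tag{3}$$

This recursion needs a boundary condition, and we impose $\beta^tV_t\to0$. The dual function is $G(\theta)=\sum_sP_0(s)V_0(s)-\theta^\top b$.

*Lemma 2:* In any MDP, (3) has a unique solution with $\beta^tV_t\to0$, and each $V_t$ is continuous in $\theta$. For every policy $\pi$,

$$\mathbf E_\pi\sum_t-\beta^t\log\pi^\theta_t(A_t|S_t)=H(\pi)+D(\pi\|\pi^\theta)=G(\theta)-\theta^\top(F(\pi)-b).\tag{4}$$

*Proof:* Put $U_t=\beta^tV_t$. The map from $U_{t+1}$ to $U_t$ is nonexpansive in the maximum norm. It sends $0$ to a vector of norm at most $\gamma^t\|\theta^\top f\|_\infty+\beta^t\log m$, which is summable. The solutions with $U_T=0$ therefore converge as $T\to\infty$, locally uniformly in $\theta$, to a solution with $U_t\to0$. Nonexpansiveness also gives uniqueness.

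The first equality in (4) follows from the definitions. For the second, take expectations in

$$\beta^t\log\pi_t^\theta(a|s)=\gamma^t\theta^\top f(s,a)+\sum_{s'}P(s'|s,a)U_{t+1}(s')-U_t(s)$$

and sum over $t$. ∎

*Theorem 1:* Let (1) be feasible, with any $\beta,\gamma\in(0,1)$.

1. Exactly one $\hat\theta\in\Theta$ satisfies $F(\pi^{\hat\theta})=b$ in the reduced MDP. Every feasible $\pi$ satisfies $H^\star-H(\pi)=D(\pi\|\pi^{\hat\theta})$, so $\pi^{\hat\theta}$ is the almost surely unique solution of (1). Moreover, $H^\star=G(\hat\theta)=\min G$ and $\|\hat\theta\|_2\le\bar H/r$.
2. A soft Bellman policy of the original MDP solves (1) if and only if Slater's condition holds. This happens if and only if $\mathcal E$ contains every pair whose state is reachable.

*Proof:* By (4), $G(\theta)=\max_\pi[H(\pi)+\theta^\top(F(\pi)-b)]$, and $\pi^\theta$ attains the maximum. Thus $G$ is convex with subgradient $F(\pi^\theta)-b$. This subgradient is continuous in $\theta$, so it is the gradient.

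Lemma 1 gives $G(\theta)\ge r\|\theta\|_2$ on $\Theta$, while $G(0)\le\bar H$. Hence $G$ has a minimizer $\hat\theta$ on $\Theta$ of norm at most $\bar H/r$. The gradient there lies in $\Theta$ and is orthogonal to $\Theta$, so it vanishes. For feasible $\pi$, (4) now reads $H(\pi)+D(\pi\|\pi^{\hat\theta})=G(\hat\theta)$, which proves optimality.

Suppose $\theta'\in\Theta$ also gives a feasible policy. That policy is optimal too, so it agrees with $\pi^{\hat\theta}$ at every reachable time and state. By (4), $(\theta'-\hat\theta)^\top(F(\pi)-b)=0$ for all $\pi$. Hence $\theta'=\hat\theta$.

For part 2, a feasible soft Bellman policy of the original MDP witnesses Slater's condition. Slater's condition puts every reachable pair in $\mathcal E$. In that case the reduction deletes only unreachable states, and part 1 supplies the required policy. ∎

By (4), $G(\theta)$ is the discounted log-loss of $\pi^\theta$ against every feasible policy. No predictor has log-loss below $H^\star$ against $\pi^{\hat\theta}$. The ratio $G(\theta)/H^\star$ therefore measures the quality of reward parameters $\theta$.

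## V. Algorithm

A *clock policy* keeps a private level in $\{0,\dots,N\}$, initially $0$. After each step the level rises by one with a fixed probability, until it reaches $N$. The action distribution depends only on the state and the level. Define

$$\rho=1-\min(\beta,\gamma),\qquad\kappa=\frac{|\beta-\gamma|}{\rho}<1,\qquad M=\min\Big\{\frac\kappa\epsilon,\ \frac1{1-\beta},\ \frac1{1-\gamma}\Big\}.$$

*Theorem 2:* Given a feasible instance of (1) and $\epsilon\in(0,1)$, a deterministic algorithm running in time $\mathrm{poly}(L,\log(1/\epsilon),1+M)$ returns:

1. a clock policy $\pi$ with rational probabilities such that $F(\pi)=b$ and $H(\pi)\ge(1-\epsilon)H^\star$;
2. a rational number in $[(1-\epsilon)H^\star,H^\star]$;
3. rational parameters $\theta$ with $G(\theta)\le(1+\epsilon)H^\star$.

In particular, $D(\pi\|\pi^{\hat\theta})$ and $D(\pi^{\hat\theta}\|\pi^\theta)$ are both at most $\epsilon H^\star$.

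The running time is always polynomial in $L$ and $1/\epsilon$. It is polynomial in $L$ and $\log(1/\epsilon)$ if *either* effective horizon is polynomially bounded. The same holds if $\beta=\gamma$, where a finite convex formulation is already known [3], [4]. We specify a convex program, prove two lemmas about it, and then prove the theorem.

### A. A Finite Convex Program

If every reduced action set is a singleton, then $H^\star=0$, $G\equiv0$, and the theorem is trivial. Otherwise, let $p_{\min}$ be the least positive entry of $P_0$ and $P$. The policy of $x^\circ$ is feasible and gives each action probability at least $\chi$. Along some path of fewer than $|\mathcal S|$ transitions it reaches a state with at least two actions, where its entropy is at least $\chi$. Hence

$$H^\star\ge H_0\triangleq(\beta\chi p_{\min})^{|\mathcal S|}.$$

Set $\eta=\epsilon H_0/20$. Choose a positive integer $\Lambda\le\mathrm{poly}(L)+O(\log(1/\epsilon))$ with $e^{-\Lambda}\bar H\le\chi\eta$, and put

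$$\delta=\frac1{4+\lceil24\kappa\Lambda/\epsilon\rceil^2},\qquad(p,N)=\begin{cases}(\rho/\delta,\ \Lambda/\delta)&\text{if }\rho<\delta,\\(1,\ \lceil\Lambda/\rho\rceil)&\text{otherwise.}\end{cases}$$

Then $N=O(\Lambda^3(1+M^2))$. Define $u,v\in(0,1)$ by

$$1-p+pu=\beta,\qquad1-p+pv=\gamma.\tag{5}$$

In both cases $\min(u,v)^N\le e^{-\Lambda}$. Let $\lambda=0$ if $\beta\le\gamma$, and $\lambda=e^{-\Lambda}/\chi$ otherwise. Then $\lambda\le\eta/\bar H\le\epsilon/20$.

When $\beta>\gamma$, we also need a rational stationary policy $\sigma$ whose entropy from each initial state is within $\eta$ of the unconstrained maximum. To find it, maximize $\Phi$ to accuracy $\eta/|\mathcal S|$ over the $\beta$-occupancies with uniform initial distribution. This suffices because the stationary policy given by (3) with $\theta=0$ is optimal from all initial states at once.

The variables of the program are nonnegative vectors $\zeta=(z_0,\dots,z_{N-1},w,y)$, each indexed by $\mathcal E$. With $I_0=P_0$ and $I_k=pP^\top z_{k-1}$, we require

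$$z_k(s)=I_k(s)+(1-p)P^\top z_k(s)\quad(k<N),\tag{6}$$

$$w(s)=I_N(s)+\gamma P^\top w(s).\tag{7}$$

If $\beta\le\gamma$, we set $y=0$. If $\beta>\gamma$, we require

$$y(s)=I_N(s)+\beta P^\top y(s),\tag{8}$$

together with $w(s,a)=\sigma(a|s)w(s)$ and $y(s,a)=\sigma(a|s)y(s)$. These constraints define a polytope $\mathcal Z$. Each $I_k$ is a probability vector, and each $z_k$ has mass $1/p$. Define

$$x(\zeta)=\sum_{k<N}v^kz_k+v^Nw,\qquad J(\zeta)=\sum_{k<N}u^k\Phi(z_k)+u^N\Phi(y).$$

The function $J$ is concave and takes values in $[0,\bar H]$. The program is

$$\Psi\triangleq\max\{J(\zeta):\zeta\in\mathcal Z,\ fx(\zeta)=b\}.\tag{9}$$

To interpret it, let $N_t$ count the ticks in the first $t$ steps of an independent clock that ticks with probability $p$ and never stops. The *flow* of a policy, which may observe this clock, is

$$z_k(s,a)=\sum_t\mathbf{Prob}(N_t=k,\ S_t=s,\ A_t=a),\qquad k\ge0.$$

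A flow satisfies the equation in (6) for every $k$. By (5), its tails $\sum_{k\ge N}v^{k-N}z_k$ and $\sum_{k\ge N}u^{k-N}z_k$ satisfy (7) and (8), respectively.

### B. From Policies to the Program

*Lemma 3:* For every policy $\pi$ there is $\zeta\in\mathcal Z$ with

$$x(\zeta)=(1-\lambda)x^\pi+\lambda x^\circ,\qquad J(\zeta)\ge(1-\lambda)(H(\pi)-\eta).$$

*Proof:* Let $\mu_t$ be the law of $(S_t,A_t)$. Since $\pi$ ignores the clock, its flow is $z_k=\sum_t\mathbf{Prob}(N_t=k)\mu_t$. By (5), $\mathbf E v^{N_t}=\gamma^t$ and $\mathbf E u^{N_t}=\beta^t$. Superadditivity of $\Phi$, and the fact that conditioning reduces entropy, give

$$\sum_{k\ge0}v^kz_k=x^\pi,\qquad\sum_{k\ge0}u^k\Phi(z_k)\ge\sum_t\beta^t\Phi(\mu_t)\ge H(\pi).$$

If $\beta\le\gamma$, keep $z_0,\dots,z_{N-1}$ and take $w=\sum_{k\ge N}v^{k-N}z_k$. The omitted entropy is at most $u^N\bar H\le\eta$, which proves this case.

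If $\beta>\gamma$, keep $z_0,\dots,z_{N-1}$ and complete them to $\zeta'\in\mathcal Z$ with the two occupancies of $\sigma$ started from $I_N$. The original tail entropy is at most $u^N\Phi(\sum_{k\ge N}u^{k-N}z_k)$. By (8) and Fact 1, this is $u^N$ times the entropy of a policy started from $I_N$. The choice of $\sigma$ thus gives $J(\zeta')\ge H(\pi)-\eta$. The old and new feature tails both satisfy (7), so

$$x(\zeta')-x^\pi\in v^N\mathcal B\subseteq\lambda\chi\mathcal B.\tag{10}$$

It remains to cancel this error. Let $\mathcal C=x(\mathcal Z)$, a compact convex set. Since (10) applies to every policy and $\mathcal B$ is symmetric, (2) gives

$$x^\circ+\chi\mathcal B\subseteq\mathcal X\subseteq\mathcal C+\lambda\chi\mathcal B.$$

Subtracting support functions (Rådström's cancellation law) yields $x^\circ+(1-\lambda)\chi\mathcal B\subseteq\mathcal C$. By (10), some $\zeta''\in\mathcal Z$ therefore satisfies

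$$x(\zeta'')=x^\circ-\frac{1-\lambda}\lambda\big(x(\zeta')-x^\pi\big).$$

Take $\zeta=(1-\lambda)\zeta'+\lambda\zeta''$, and use concavity and nonnegativity of $J$. ∎

### C. From the Program to Policies

Given $\zeta\in\mathcal Z$, define a clock policy $\pi^\zeta$ as follows. At level $k<N$ it uses the policy of $z_k$. At level $N$ it uses the policy of $w$ if $\beta\le\gamma$, and $\sigma$ otherwise. Its clock ticks with probability $q=pv/\gamma$ rather than $p$.

*Lemma 4:* The occupancy of $\pi^\zeta$ is exactly $x(\zeta)$, and $H(\pi^\zeta)\ge e^{-\epsilon/4}(J(\zeta)-\eta)$.

*Proof:* Let $\mathbf E_c$ denote expectation when these action rules are run with tick probability $c$, using the level-$N$ rule whenever $N_t\ge N$. Let $e_t$ be the entropy of the action distribution in use at time $t$.

For fixed action rules, (6)–(8) have unique solutions. Hence the flow for $c=p$ reproduces the vectors $z_k$ and $w$ of $\zeta$, and also $y$ when $\beta>\gamma$. It follows that

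$$x(\zeta)(s,a)=\sum_t\mathbf E_p\big[v^{N_t}\mathbf 1\{S_t=s,A_t=a\}\big],\qquad J(\zeta)\le\sum_t\mathbf E_p[u^{N_t}e_t].$$

Put $q'=pu/\beta$. For a clock path with $k$ ticks in $t$ steps, (5) gives

$$v^kp^k(1-p)^{t-k}=\gamma^tq^k(1-q)^{t-k},\qquad u^kp^k(1-p)^{t-k}=\beta^tq'^k(1-q')^{t-k}.$$

Given the clock path, the law of the states and actions does not depend on the tick probability. The first identity therefore proves the occupancy claim.

Let $T_1,\dots,T_N$ be the times spent at levels $0,\dots,N-1$, and set

$$Y=\mathbf E\Big[\sum_t\beta^te_t\ \Big|\ T_1,\dots,T_N\Big]\in[0,\bar H].$$

The second identity gives $J(\zeta)\le\mathbf E_{q'}Y$. Conditioning on the level can only reduce entropy, so $H(\pi^\zeta)\ge\mathbf E_qY$. If $p=1$ or $\beta=\gamma$, then $q=q'$ and we are done.

Otherwise, let $\ell$ be the log-likelihood ratio of $(T_1,\dots,T_N)$ under $q$ relative to $q'$. The $T_i$ are independent and geometric. Thus $\ell$ is a constant plus $a\sum_iT_i$, where $a=\log\frac{1-q}{1-q'}=\log(\beta/\gamma)$. We have $|a|\le\kappa\rho/(1-\rho)$ and $q'\ge p(1-\delta)$. Since $\rho=p\delta$ and $\delta\le1/4$,

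$$|a|/q'\le\omega\triangleq2\kappa\delta\le1/2.$$

For $|c|\le q'/2$,

$$\mathbf E_{q'}e^{cT_i}=\frac{q'}{e^{-c}-1+q'}\le\frac1{1-c/q'}.$$

Using $\mathbf E_{q'}T_i=1/q'$ and $-x-\log(1-x)\le x^2$ for $|x|\le1/2$, we obtain

$$\log\mathbf E_{q'}e^{h(\ell-\mathbf E_{q'}\ell)}\le Nh^2\omega^2\qquad\text{whenever }|h|\omega\le1/2.\tag{11}$$

Since $\mathbf E_{q'}e^\ell=1$, taking $h=1$ gives $\mathbf E_{q'}\ell\ge-N\omega^2\ge-2\kappa\Lambda\sqrt\delta$. Taking $h=-\sqrt\delta/\omega$ and applying Markov's inequality gives

$$\mathbf{Prob}_{q'}\big(\ell-\mathbf E_{q'}\ell<-4\kappa\Lambda\sqrt\delta\big)\le e^{\Lambda-2\Lambda}.$$

So $\ell\ge-6\kappa\Lambda\sqrt\delta\ge-\epsilon/4$ outside an event of $q'$-probability at most $e^{-\Lambda}$. Finally,

$$\mathbf E_qY=\mathbf E_{q'}[e^\ell Y]\ge e^{-\epsilon/4}\big(\mathbf E_{q'}Y-e^{-\Lambda}\bar H\big)\ge e^{-\epsilon/4}(J(\zeta)-\eta).\qquad∎$$

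### D. Policy and Reward Recovery

The dual function of (9) is $\hat G(\theta)=\max_{\zeta\in\mathcal Z}[J(\zeta)+\theta^\top(fx(\zeta)-b)]$. The algorithm is:

**Require:** a feasible instance of (1) and an accuracy $\epsilon$

1. Compute the reduced MDP, $x^\circ$, and the quantities in Section V-A.
2. Find a feasible point $\zeta$ of (9) with $J(\zeta)\ge\Psi-\eta$.
3. Round $e^{-\epsilon/4}(J(\zeta)-\eta)$ down by at most $\eta$ to a rational $\hat H$.
4. Find $\theta$ with $\hat G(\theta)\le\min\hat G+\eta$.
5. **Return** $\pi^\zeta$, $\hat H$, and $\theta$.

*Proof of Theorem 2:* Apply Lemma 3 to $\pi^{\hat\theta}$, and Lemma 4 to a maximizer of (9). This shows that (9) is feasible and that

$$H^\star-2\eta\le\Psi\le e^{\epsilon/4}H^\star+\eta.$$

The program has bit length $\mathrm{poly}(L,\log(1/\epsilon),N)$, so Fact 2 implements step 2. By Lemma 4, $F(\pi^\zeta)=b$. Since $\eta\le\epsilon H^\star/20$,

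$$H^\star\ge H(\pi^\zeta)\ge\hat H\ge e^{-\epsilon/4}(H^\star-4\eta)-\eta\ge(1-\epsilon)H^\star.$$

This proves parts 1 and 2.

For part 3, apply Lemma 3 to $\pi^\theta$ and use $fx^\circ=b$. For every $\theta$, this gives

$$\hat G(\theta)\ge(1-\lambda)(G(\theta)-\eta).\tag{12}$$

Because $\mathcal Z$ is compact and convex, the minimax theorem gives $\inf\hat G=\Psi$. Since $x(\zeta)\in\mathcal X$, the value $\hat G(\theta)$ depends only on the projection of $\theta$ onto $\Theta$. On $\Theta$, (12) gives $\hat G(\theta)\ge(1-\lambda)(r\|\theta\|_2-\eta)$, while $\hat G(0)\le\bar H$. Hence $\hat G$ has a minimizer of norm at most $2\bar H/r\le2^{\mathrm{poly}(L)}$.

Fact 2 evaluates $\hat G$ to any precision. A second application, to $-\hat G$ on a cube, implements step 4. By (12), its output satisfies

$$G(\theta)\le\eta+\frac{e^{\epsilon/4}H^\star+2\eta}{1-\lambda}\le(1+\epsilon)H^\star.$$

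The relative entropy bounds follow from (4) and Theorem 1. ∎

## VI. Lower Bounds

Symbols introduced in this section are local to it.

### A. Memory Required for Exact Matching

The number of levels in Theorem 2 grows with $L$. Exact matching makes such growth unavoidable, even for a constant approximation ratio. A policy has *$N$ memory states* if it acts and updates a memory of size $N$ by time-independent, possibly randomized, rules. Let $h$ denote binary entropy.

*Theorem 3:* Consider one state, actions $\{0,1\}$, $f(a)=a$, $\gamma=1/2$, $\beta=1-1/T$, and $b=2^{-T}$, where $T\ge3$ is an integer. Then $H^\star\ge(T\log2)/4$. However, every feasible policy with $N\le T/(2\log_2(2T))$ memory states has entropy at most $Th(2^{-T/2})$.

*Proof:* Playing $0$ before time $T$ and uniformly afterward is feasible and has entropy $\beta^TT\log2\ge(T\log 2)/4$.

For a feasible policy with $N$ memory states, the memory is a homogeneous Markov chain. Let $p_t=\mathbf{Prob}(A_t=1)$. Erasing loops from its path up to time $t$ leaves a path with $k<N$ transitions and the same endpoints. These transitions occur, in order, at one of $\binom tk$ sets of times. A union bound over the paths and the times gives $p_t\le\sum_{k<N}\binom tkp_k$. Therefore

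$$(1-\beta)\sum_t\beta^tp_t\le\sum_{k<N}T^kp_k\le(2T)^Nb\le2^{-T/2}.$$

The entropy is at most $\sum_t\beta^th(p_t)$, and Jensen's inequality completes the proof. ∎

These instances have $L=O(T)$. Thus $\Omega(L/\log L)$ memory states can be necessary, and stationary policies can be exponentially far from optimal.

### B. Hardness at High Precision

The exponential time hypothesis (ETH) implies that satisfiability of 3-CNF formulas on $n$ variables cannot be decided in time $2^{o(n)}$ [17].

*Theorem 4:* Fix either the relation $\gamma=\beta^2$ or the relation $\beta=\gamma^2$. Consider instances with this relation, one feature, two actions at every state, and Slater's condition.

1. Computing $H^\star$ to additive error $1$ is PSPACE-hard, under reductions that make two queries.
2. Under ETH, no algorithm computes $H^\star$ to relative error $\epsilon$ in time $\mathrm{poly}(L)\,(1/\epsilon)^{o(1)}$.

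For all feasible instances, $H^\star$ can be computed to additive error $2^{-k}$ in space $\mathrm{poly}(L,k)$.

We reduce from the following problem.

*Fact 3* ([12]): Suppose a Boolean circuit maps each $n$-bit integer $j$ to a function $\sigma_j$ from $\{1,\dots,5\}$ to itself. Deciding whether $\sigma_{2^n-1}\circ\dots\circ\sigma_0(1)=1$ is PSPACE-hard.

Let the circuit have fan-in two and depth $\Delta$. After adding an input bit, we may assume that the last map is the identity. Define *positions* $\mathcal W=\{1,\dots,5\}\times\{0,1\}$ and maps

$$\tau_j(i,e)=\begin{cases}(\sigma_j(i),1-e)&\text{if }e\equiv j\pmod2,\\(i,e)&\text{otherwise.}\end{cases}$$

Each $\tau_j$ is idempotent. Applying $\tau_0,\tau_1,\dots$ in order to $(1,0)$ computes the composition in Fact 3.

For $y\in(0,1]$, write $\xi=2^n(1-y)$, $j=\lfloor\xi\rfloor$, and $\psi=\mathrm{dist}(\xi,\mathbf Z)$. An agent at position $w$ will be offered a position $c$, which it accepts ($a=1$) or rejects ($a=0$). Its *loss* is

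$$\ell_{w,c,a}(y)=\max\big\{0,\,(-1)^a\big(8\psi\mathbf 1\{c=\tau_j(w)\}-1\big)\big\}+4\psi\mathbf 1\{j=2^n-1,\ w_1\ne1\}.\tag{13}$$

*Lemma 5:* One can construct in polynomial time a circuit with layers $0,\dots,d$, where $d=O(n+\Delta)$, with these properties. Layer $0$ consists of $0$, $-1$, and $-y$. Every other node equals $\max(g_1+g_2,g_3+g_4)$ for nodes $g_i$ of the preceding layer. Layer $d$ contains a function $g_0$ and all the functions $g_0-\ell_{w,c,a}$.

*Proof:* First allow the inputs $1$ and $y$ and the gates $+$, $-$, and $\max$, which also express $\min$. Compute $\xi$ and the powers of two by doubling. The functions $\psi_i=\mathrm{dist}(\xi,2^i\mathbf Z)$ satisfy

$$\psi_{n+1}=\xi,\qquad\psi_i=\min(\psi_{i+1},2^i-\psi_{i+1}),\qquad\psi_0=\psi.$$

Let $j_i$ be the binary digits of $j$, with $j_n=0$. For $0\le i<n$, the number $|\psi_{i+2}-2^i|$ is the distance from $\xi$ to the odd multiples of $2^i$, so it is at least $\psi$. For noninteger $\xi$, the difference $\psi_{i+2}-2^i$ is positive exactly when $j_i\ne j_{i+1}$. Hence

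$$\min\{\psi,\max(0,\psi_{i+2}-2^i)\}=\psi\cdot(j_i\oplus j_{i+1}).$$

On the values $\{0,\psi\}$, the operations $\min$, $\max$, and $x\mapsto\psi-x$ implement Boolean gates. We can thus recover each $\psi j_i$, simulate the given circuit, and compute (13) in depth $O(n+\Delta)$.

Next represent each gate as $g=g^+-g^-$, starting from $1=0-(-1)$ and $y=0-(-y)$. Sums and differences need only addition of these parts, and

$$\max(g,\tilde g)=\max(g^++\tilde g^-,\ \tilde g^++g^-)-(g^-+\tilde g^-).$$

Let $g_0$ be the sum of the $200$ functions $\ell^+_{w,c,a}$. Replacing one summand by $\ell^-_{w,c,a}$ gives $g_0-\ell_{w,c,a}$. Finally, keep a zero node in every layer and add it to copy values upward. ∎

*Proof of Theorem 4:* Write $\{\beta,\gamma\}=\{\alpha,\alpha^2\}$ and $C=(\log2)/(1-\beta)$. Set

$$n'=10(n+2),\quad\mu=\frac{2^{-n}}{8n'^2},\quad\Gamma=2^{-n-4}\mu,\quad\nu=2^{n+1}n'(1-\alpha),\quad e_0=\frac1\mu+d+1.$$

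Choose $1-\alpha=2^{-O(n+d)}$ to be a power of two small enough that

$$10\nu\le1,\qquad2^n(d+1)(1-\alpha)\le\tfrac14,\qquad\beta>\tfrac23,\qquad\tfrac14C2^{-d}\Gamma\ge10(e_0+1).$$

*1) The instance.* Features are zero unless specified, and $b=-1/(2(1-\beta))$. There are four kinds of states.

- *Sinks.* There are three absorbing states, called *free*, *frozen*, and *costly*. In the frozen sink, action $1$ has feature $-4/(1-\beta)^2$. In the costly sink, both actions have feature $-(1-\gamma)/(1-\beta)$. For the analysis, entering these sinks at time $t$ has *payoff* $0$, $-\beta^t$, and $-\gamma^t$, respectively.
- *Circuit nodes.* At $\max(g_1+g_2,g_3+g_4)$, action $0$ moves uniformly to $g_1$ or $g_2$, and action $1$ moves uniformly to $g_3$ or $g_4$. The nodes $0,-1,-y$ are the sinks with payoffs $0,-\alpha^t,-\alpha^{2t}$.
- *Main states $(w,c)$.* The offer $c$ is drawn afresh at every step. It equals each element of $\mathcal W$ with probability $\nu$, and is empty otherwise. With an empty offer, both actions keep $w$. Otherwise the action $a$ is a *decision*. With probability $\mu$ it is *audited*, and the process moves to the node $g_0-\ell_{w,c,a}$. If it is not audited, the position becomes $c$ when $a=1$ and remains $w$ when $a=0$.
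- *A calibration state.* Action $0$ leads to the frozen sink. Action $1$ has feature $-\beta/(1-\beta)$ and leads to the free sink.

The process starts at the calibration state with probability $3/4$. Otherwise it starts at position $(1,0)$ with a fresh offer. The *twin* instance is identical except that every audit leads to $g_0$.

Let $\Pi$ and $\Pi_0$ be the suprema of the expected payoff in the instance and its twin, conditional on starting in a main state. Put $y_t=\alpha^{t+d+1}$. By induction on layers, an audit at time $t$ that leads to node $g$ has optimal expected payoff $2^{-d}y_tg(y_t)$. The audit time $t^*$ is almost surely finite, and its law does not depend on the policy. Hence

$$\Pi_0-\Pi=2^{-d}R,\qquad R\triangleq\inf_\pi\mathbf E_\pi\big[y_{t^*}\,\ell_{w,c,a}(y_{t^*})\big],\tag{14}$$

where $(w,c,a)$ describes the audited decision.

*2) The gap in $R$.* Let $\xi_t=2^n(1-y_t)$. *Block $j$* consists of the times with $\lfloor\xi_t\rfloor=j$, and its *core* consists of those with $\psi\ge1/4$. We have $\xi_0\le1/4$, and $\xi_t$ increases to $2^n$ in steps of at most $2^n(1-\alpha)$. Each core therefore contains at least $2^{-n-1}/(1-\alpha)$ times.

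Draw offers for all times in advance. Call them *good* if every position is offered in every core. They fail to be good with probability at most $10\cdot2^ne^{-n'}\le\Gamma/2$.

Suppose the offers are good and each decision so far has made the first term of (13) less than $1$. Then only $c=\tau_j(w)$ has ever been accepted, and this offer has never been rejected in a core. By idempotence, each completed block $j$ has applied $\tau_j$ to the position. Throughout the last block, $w_1$ is then the value of the composition in Fact 3.

If that value is $1$, always choose an action that makes the first term of (13) zero. The loss is zero for good offers and at most $2$ otherwise. Thus $R\le\Gamma$.

Suppose the value is not $1$, and fix any policy. The number $T$ of times with $y_t\ge2^{-n-2}$ is at most $(n+2)/(1-\alpha)$, and these times include every core. An audit occurs before time $T$ with probability at most $10\nu\mu T\le1/4$. So with probability at least $1/2$, the offers are good and no audit occurs before $T$.

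On this event, some decision before $T$ has loss at least $1$. Either the first term of (13) reaches $1$, or the second does in the last core. The first such decision is audited with conditional probability $\mu$. Thus $R\ge\frac12\mu2^{-n-2}=2\Gamma$.

*3) From payoffs to entropy.* We claim that

$$\big|H^\star+b\log2-C\big(1-\tfrac34\beta+\tfrac14\Pi\big)\big|\le e_0,\tag{15}$$

and likewise for the twin with $\Pi_0$.

For the upper bound, consider $H(\pi)+F(\pi)\log2$ for any policy. An entropy of $\log2$ at every step would contribute $C$. Entering the costly sink at time $t$ subtracts $C\gamma^t$, and calibration action $1$ subtracts $C\beta$. Entering the frozen sink at time $t$ removes $C\beta^t$ from this baseline.

A step spent in the frozen sink at time $t$ then contributes at most $\beta^t\log(1+2^{-x_t})$, where

$$x_t=\frac{4(\gamma/\beta)^t}{(1-\beta)^2}\ge\frac{4\beta^t}{(1-\beta)^2}.$$

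Since $\log(1+2^{-x})\le x^{-1/2}$, these contributions sum to at most $(1-\beta)/(2(1-\sqrt\beta))\le1$. Both calibration actions cost $C\beta$, so the upper bound follows.

For the lower bound, use a policy with payoff arbitrarily close to $\Pi$ at decisions and at circuit nodes above layer $0$. Use action $0$ in the frozen sink, and act uniformly at empty offers and in the other sinks. Runs starting in a main state contribute a number in $[-1/(4(1-\beta)),0]$ to $F$. Since $\beta>2/3$, some probability in $(0,1)$ for calibration action $1$ makes $F=b$ exactly. Beyond the costs above, at most $\log2$ is lost at each decision, circuit step, or calibration step. The expected number of these is at most $e_0$. This proves (15).

Varying the calibration probability shows that $b$ is interior to the interval of attainable feature expectations. Hence some feasible occupancy is a mixture that gives positive weight to the occupancy of the uniform policy. Slater's condition follows from Theorem 1.

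*4) Completing the reduction.* By (14) and (15), the optimal entropies of the twin and the instance differ by $\frac14C2^{-d}R$, up to an error of $2e_0$. By the choice of $\alpha$, estimates of both to within $1$ distinguish $R\le\Gamma$ from $R\ge2\Gamma$. This proves part 1.

For part 2, take a 3-CNF formula without repeated clauses. Let $\sigma_j$ be the constant map $2$ when $j$ is a satisfying assignment, and the identity otherwise. Then $d=O(n)$, so $\epsilon=1-\beta$ satisfies $1/\epsilon=2^{O(n)}$ and $\epsilon H^\star\le\log2<1$. An algorithm with the stated running time would decide satisfiability in time $2^{o(n)}$.

*5) The space bound.* By Theorem 1, $H^\star$ is the minimum of $G$ on a cube of side $2^{\mathrm{poly}(L)}$, and $G$ is $2^{\mathrm{poly}(L)}$-Lipschitz. Enumerate an exponentially fine grid in this cube. At each point, run the recursion for $U_t$ from Lemma 2 backward from an exponentially large time, storing only the current vector. When $\beta^t$ is below the working precision, replace the softmax by a maximum, with error at most $\beta^t\log m$. Errors only add, by nonexpansiveness, so $\mathrm{poly}(L,k)$ bits suffice. ∎

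## VII. Conclusions

Neither Slater's condition nor a common discount factor is needed for maximum discounted causal entropy inverse reinforcement learning. After linear programming removes the actions that the data exclude, a soft Bellman policy solves every feasible instance. A random clock then gives exact feature matching, nearly maximal entropy, and nearly optimal reward parameters in time polynomial in the input length and $1/\epsilon$.

Unequal discounting does have a cost. Exact matching can require memory that grows with the input, and high precision is PSPACE-hard whichever discount factor is larger. Our algorithm requires known transition probabilities, and we have not optimized the degree of its polynomial running time.
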